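\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}[section]
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\sr}{\operatorname{sr}}

\title{A Short Convergence Proof for Semi-Randomized Block Kaczmarz Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-randomized block Kaczmarz method of Wu and Chang projects each iterate onto the solution set of the $k$ equations with the largest normalized residuals. Its convergence proof, like those of related greedy block methods, estimates the selected residuals one at a time. This leads to a lengthy calculation and to a convergence factor that depends on the ratio of the largest selected residual to the smallest. We replace the calculation by one comparison of two weighted means. The resulting proof takes a few lines and gives a stronger theorem: the ratio disappears, and a uniform linear rate follows. The same comparison covers the methods with simple random sampling, for single and multiple right-hand sides. An example shows that the one-step bounds stated for the sampled methods need an additional condition. We prove them under that condition, and we prove linear convergence in mean square without it.
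\end{abstract}

\section{Introduction}
Let $\A\in\mathbb{R}^{m\times n}$ have no zero row, let $\B\in\mathbb{R}^{m\times k_b}$, and suppose that the system
\begin{equation}\label{multi}
\A\X=\B
\end{equation}
is consistent. When there is a {\it single} right-hand side, we write it as
\begin{equation}\label{single}
\A\x=\bb.
\end{equation}

Kaczmarz \cite{Kac} solved \eqref{single} by projecting onto the hyperplanes of the individual equations in turn. Strohmer and Vershynin \cite{SV} showed that a random choice of rows gives a linear rate in expectation. Greedy methods prefer rows with large residuals, taken either from the whole system \cite{BW,DG} or from a random sample \cite{DHN,JWJ}. A standard step in their analysis is that the largest squared normalized residual is at least the weighted mean of all of them.

Block methods enforce several equations at once. Needell and Tropp \cite{NT} analyzed random blocks from a fixed partition, and Necoara \cite{Nec} studied averaged block steps. Niu and Zheng \cite{NZ} selected all rows whose normalized residuals reach a threshold; see also \cite{XYZ}. Zhang and Li \cite{ZL} selected the $k$ largest residuals in a random sample. Wu and Chang \cite{WC} selected the $k$ largest {\it normalized} residuals, with or without sampling, and also treated \eqref{multi}. Their main result is \cite[Theorem 3.1]{WC}, and their other two theorems are its counterparts for the sampled methods.

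The analyses in \cite{NZ,WC,XYZ,ZL} bound each selected residual from below by a common threshold. When the $k$ largest residuals are selected, this threshold is the $k$-th largest, which can be arbitrarily small compared with the whole residual. A second estimate is then needed to relate the two, and it leaves an iterate-dependent ratio in the result.

In this work, we observe that both estimates can be omitted. The individual selected residuals need not be large. Only their weighted mean square matters, and it is automatically at least the mean square over all rows. This proves \cite[Theorem 3.1]{WC} with a better constant.

The ingredients are elementary and known. The use of the Pythagorean theorem for block steps is standard \cite{NT}. The comparison of means reduces for $k=1$ to the step from \cite{BW,JWJ} mentioned above, and for equal weights to the top-$k$ inequality used in gradient sparsification \cite{SCJ}. A factor of the form we obtain appears in \cite{LZ} for a column method in which {\it every} selected term is required to reach the mean. Our contribution is to apply the weighted comparison to the selection rule of \cite{WC}, which has no such requirement. No result from these papers is assumed in our proofs.

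Section 2 recalls the methods and the theorem to be proved. Section 3 contains the proofs, first for one right-hand side and then for several. Section 4 gives two examples, and Section 5 concludes.

We write $\A_{(i)}$ for the $i$-th row of $\A$ and $\A_J$ for the submatrix with row indices in $J$, and similarly for vectors. The symbols $\A^\dagger$ and $\Ran(\A^T)$ denote the Moore--Penrose inverse and the row space. As in \cite{WC}, $\sigma_{\max}$ and $\sigma_{\min}$ are the largest and the smallest {\it nonzero} singular values. The stable rank of a nonzero matrix $\mathbf{M}$ is
$$
\sr(\mathbf{M})=\|\mathbf{M}\|_F^2/\sigma_{\max}^2(\mathbf{M})\geq1 .
$$

\section{Two semi-randomized block Kaczmarz methods}
This section describes the methods of \cite{WC}. Fix a block size $k$ and a sample size $s$ with $1\le k\le s\le m$; these are $k_{max}$ and $\eta m$ in \cite{WC}. The samples $\Omega_0,\Omega_1,\ldots$ are independent, uniformly distributed $s$-element subsets of $\{1,\ldots,m\}$.

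\subsection{The method for a {\it single} right-hand side}
For $s=m$ there is no sampling, and Algorithm \ref{alg1} is \cite[Algorithm 3]{WC}. For $s<m$ it is \cite[Algorithm 4]{WC}.

\begin{algorithm}[ht]
\caption{The method of \cite{WC} for \eqref{single}.}\label{alg1}
{\bf Input}: $\A$, $\bb$, $\x_0$, $k$, $s$. For $t=0,1,\ldots$, perform the following steps.

1. Draw $\Omega_t$, and evaluate $\beta_i=|\bb_{(i)}-\A_{(i)}\x_t|/\|\A_{(i)}\|_2$ for $i\in\Omega_t$.

2. Let $J_t\subseteq\Omega_t$ index the $k$ largest of these numbers, with ties broken arbitrarily.

3. Set $\x_{t+1}=\x_t+\A_{J_t}^\dagger(\bb_{J_t}-\A_{J_t}\x_t)$.
\end{algorithm}

Theorem 3.1 of \cite{WC} states that, for $s=m$, the iterates converge to $\x_\star=\A^\dagger\bb$ and satisfy
\begin{equation}\label{old}
\|\x_{t+1}-\x_\star\|_2^2\le(1-\varsigma_t)\|\x_t-\x_\star\|_2^2,
\end{equation}
where
\begin{equation}\label{oldrate}
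\varsigma_t=\frac{\sr(\A_{J_t})\,\sigma_{\min}^2(\A)}{\|\A\|_F^2+(\lambda_t-1)\|\A_{J_t}\|_F^2},
\qquad
\lambda_t=\frac{\max_{i\in J_t}\beta_i^2}{\min_{i\in J_t}\beta_i^2}\ge1 .
\end{equation}
Theorem 3.2 of \cite{WC} makes the same statement for $s<m$, with $\A$ replaced by $\A_{\Omega_t}$ in \eqref{oldrate}.

Every update lies in $\Ran(\A^T)$, and so does $\x_\star$. Convergence to $\x_\star$ is therefore impossible unless $\x_0\in\Ran(\A^T)$. This condition is implicit in \cite{WC}, and we adopt it. It is automatic if $\x_0=\mathbf{0}$ or if $\A$ has full column rank. It gives $\x_t-\x_\star\in\Ran(\A^T)$, and hence
\begin{equation}\label{smin}
\|\A(\x_t-\x_\star)\|_2\ge\sigma_{\min}(\A)\|\x_t-\x_\star\|_2 .
\end{equation}
For any other $\x_0$, our results and proofs hold unchanged with $\x_\star=\A^\dagger\bb+(\mathbf{I}-\A^\dagger\A)\x_0$.

\subsection{The method for {\it multiple} right-hand sides}
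Algorithm \ref{alg2} is \cite[Algorithm 5]{WC}, written column by column. We take the columns of $\X^{(0)}$ in $\Ran(\A^T)$ and put $\X^\star=\A^\dagger\B$.

\begin{algorithm}[ht]
\caption{The method of \cite{WC} for \eqref{multi}.}\label{alg2}
{\bf Input}: $\A$, $\B$, $\X^{(0)}$, $s$. For $t=0,1,\ldots$, perform the following steps.

1. Draw one sample $\Omega_t$ for all the columns.

2. Obtain $\X^{(t+1)}$ by applying to each column of $\X^{(t)}$ one iteration of Algorithm \ref{alg1}, with $k=1$, the sample $\Omega_t$, and the corresponding column of $\B$.
\end{algorithm}

\section{Convergence of the semi-randomized block Kaczmarz methods}
We prove the main theorem first. The results on sampling then follow from its proof.

\subsection{Linear systems with a {\it single} right-hand side}
The following theorem contains \cite[Theorem 3.1]{WC} and shows that $\lambda_t$ can be replaced by $1$.

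\begin{thm}\label{main}
For $s=m$, the iterates of Algorithm \ref{alg1} satisfy
\begin{equation}\label{new}
\|\x_{t+1}-\x_\star\|_2^2\le\left(1-\sr(\A_{J_t})\frac{\sigma_{\min}^2(\A)}{\|\A\|_F^2}\right)\|\x_t-\x_\star\|_2^2 .
\end{equation}
In particular, they converge linearly to $\x_\star$, and \eqref{old} holds whenever $\lambda_t$ is defined.
\end{thm}

\begin{proof}
Write $J=J_t$ and $\e=\x_\star-\x_t$. The step $\dd=\x_{t+1}-\x_t=\A_J^\dagger\A_J\e$ is the orthogonal projection of $\e$ onto the row space of $\A_J$. Thus $\A_J\dd=\A_J\e$ and
\begin{equation}\label{pyth}
\|\x_{t+1}-\x_\star\|_2^2=\|\e\|_2^2-\|\dd\|_2^2 .
\end{equation}
For a set $S$ of rows, $\|\A_S\e\|_2^2/\|\A_S\|_F^2$ is the mean of the numbers $\beta_i^2$, $i\in S$, with weights $\|\A_{(i)}\|_2^2$. By the choice of $J$, no $\beta_i^2$ with $i\notin J$ exceeds the mean over $J$, so including these terms cannot raise the mean. Therefore
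\begin{equation}\label{key}
\frac{\|\A\e\|_2^2}{\|\A\|_F^2}\le\frac{\|\A_J\e\|_2^2}{\|\A_J\|_F^2}
=\frac{\|\A_J\dd\|_2^2}{\|\A_J\|_F^2}\le\frac{\|\dd\|_2^2}{\sr(\A_J)} .
\end{equation}
Together with \eqref{smin} and \eqref{pyth}, this gives \eqref{new}. Linear convergence follows from $\sr(\A_J)\ge1$, and \eqref{old} follows from $\lambda_t\ge1$.
\end{proof}

For comparison, the proof in \cite{WC} replaces each selected $\beta_i$ by the smallest one, multiplies and divides by $\|\bb-\A\x_t\|_2^2$, splits the denominator into two sums of quotients, and bounds these quotients by $\lambda_t$ and by $1$. The first inequality in \eqref{key} replaces all of these steps. It involves no division by a residual, so it also applies when a selected equation is already satisfied. Moreover, \eqref{old} yields convergence only after some control of $\lambda_t$, whereas the factor in \eqref{new} never exceeds $1-\sigma_{\min}^2(\A)/\|\A\|_F^2$.

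We next allow sampling. Let $\widetilde{\A}$ be $\A$ with its rows scaled to unit length. As in \cite{Nec}, we use the largest squared norm of a block,
$$
L=\max_{|J|=k}\sigma_{\max}^2(\widetilde{\A}_J),\qquad 1\le L\le k .
$$

\begin{thm}\label{sampled}
For any $k\le s\le m$, the iterates of Algorithm \ref{alg1} converge to $\x_\star$ almost surely and in mean square, with
\begin{equation}\label{mean}
\mathbb{E}\|\x_{t+1}-\x_\star\|_2^2\le\left(1-\frac{k}{L}\,\frac{\sigma_{\min}^2(\widetilde{\A})}{m}\right)\mathbb{E}\|\x_t-\x_\star\|_2^2 .
\end{equation}
At each step with $\x_t-\x_\star\in\Ran(\A_{\Omega_t}^T)$, in particular when $\A_{\Omega_t}$ and $\A$ have the same rank, we also have
\begin{equation}\label{path}
\|\x_{t+1}-\x_\star\|_2^2\le\left(1-\sr(\A_{J_t})\frac{\sigma_{\min}^2(\A_{\Omega_t})}{\|\A_{\Omega_t}\|_F^2}\right)\|\x_t-\x_\star\|_2^2 .
\end{equation}
\end{thm}

\begin{proof}
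Keep the notation of the previous proof. Identity \eqref{pyth} is unchanged, and \eqref{key}, applied to the rows in $\Omega_t$, reads
\begin{equation}\label{keys}
\|\dd\|_2^2\ge\sr(\A_J)\,\frac{\|\A_{\Omega_t}\e\|_2^2}{\|\A_{\Omega_t}\|_F^2}.
\end{equation}
If $\e\in\Ran(\A_{\Omega_t}^T)$, then $\|\A_{\Omega_t}\e\|_2\ge\sigma_{\min}(\A_{\Omega_t})\|\e\|_2$, which proves \eqref{path}.

Scaling the equations changes neither the $\beta_i$ nor the projection $\dd$. Hence \eqref{keys} also holds for $\widetilde{\A}$, and it gives $\|\dd\|_2^2\ge\frac{k}{Ls}\|\widetilde{\A}_{\Omega_t}\e\|_2^2$. Each row is sampled with probability $s/m$, independently of $\x_t$, and $\e\in\Ran(\A^T)=\Ran(\widetilde{\A}^T)$. Thus
$$
\mathbb{E}\big[\|\dd\|_2^2\,\big|\,\x_t\big]\ge\frac{k}{Lm}\|\widetilde{\A}\e\|_2^2\ge\frac{k}{Lm}\sigma_{\min}^2(\widetilde{\A})\|\e\|_2^2 .
$$
Taking expectations in \eqref{pyth} proves \eqref{mean} and convergence in mean square. By \eqref{pyth}, the squared errors are nonincreasing. Their limit has expectation zero, so it vanishes almost surely.
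\end{proof}

Since $\lambda_t\ge1$, inequality \eqref{path} implies the bound of \cite[Theorem 3.2]{WC}. That bound is stated without a condition on the sample, and in that form it is false; see Example 4.1. One could instead interpret $\sigma_{\min}(\A_{\Omega_t})$ as the minimum of $\|\A_{\Omega_t}\mathbf{v}\|_2$ over unit vectors $\mathbf{v}$ in $\Ran(\A^T)$ or in $\mathbb{R}^n$, which may be zero. With either interpretation, \eqref{keys} gives \eqref{path} at every step.

\subsection{Linear systems with {\it multiple} right-hand sides}
No further estimate is needed for \eqref{multi}.

\begin{thm}\label{several}
The iterates of Algorithm \ref{alg2} converge to $\X^\star$ almost surely and in mean square, with
$$
\mathbb{E}\|\X^{(t+1)}-\X^\star\|_F^2\le\left(1-\frac{\sigma_{\min}^2(\widetilde{\A})}{m}\right)\mathbb{E}\|\X^{(t)}-\X^\star\|_F^2 .
$$
At each step where the columns of $\X^{(t)}-\X^\star$ lie in $\Ran(\A_{\Omega_t}^T)$, we also have
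\begin{equation}\label{pathX}
\|\X^{(t+1)}-\X^\star\|_F^2\le\left(1-\frac{\sigma_{\min}^2(\A_{\Omega_t})}{\|\A_{\Omega_t}\|_F^2}\right)\|\X^{(t)}-\X^\star\|_F^2 .
\end{equation}
\end{thm}

\begin{proof}
Apply Theorem \ref{sampled} to each column with $k=1$, so that $L=\sr(\A_{J_t})=1$, and sum over the columns.
\end{proof}

Inequality \eqref{pathX} is the bound of \cite[Theorem 3.3]{WC} for given $\X^{(t)}$ and $\Omega_t$. The comments on \eqref{path} apply to it as well.

\section{Examples}
Both examples are computed exactly, with $\A=\mathbf{I}_m$ and $\x_0=\mathbf{0}$.

{\bf Example 4.1.} Let $\bb=(1,\ldots,1)^T$. For every sample, the first step corrects exactly $k$ coordinates, so
$$
\|\x_1-\x_\star\|_2^2=(1-k/m)\|\x_0-\x_\star\|_2^2 .
$$
Here $\sr(\A_{J_0})=k$ and $L=1$. Thus \eqref{new} and \eqref{mean} are attained at $t=0$, for all admissible $k$, $s$ and $m$.

Now let $s<m$. We have $\lambda_0=1$, $\sigma_{\min}(\A_{\Omega_0})=1$ and $\|\A_{\Omega_0}\|_F^2=s$. The factor asserted in \cite[Theorem 3.2]{WC} is then $1-k/s$, which is smaller than the true factor $1-k/m$. The case $k=k_b=1$ contradicts the bound of \cite[Theorem 3.3]{WC} in the same way. Neither factor depends on the sample, so taking expectations does not help. Hence the conditions for \eqref{path} and \eqref{pathX} cannot simply be dropped.

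{\bf Example 4.2.} Let $s=m$, $k\ge2$ and $\bb=(1,\varepsilon,\ldots,\varepsilon)^T$ with $0<\varepsilon<1$. Then $\lambda_0=\varepsilon^{-2}$ and
$$
\varsigma_0=\frac{k}{m+(\varepsilon^{-2}-1)k}\le\varepsilon^2 .
$$
The factor in \eqref{old} tends to $1$ as $\varepsilon\to0$. The factor in \eqref{new} is $1-k/m$ for every $\varepsilon$.

\section{Conclusions}
The main theorem of \cite{WC} follows from the Pythagorean theorem and the fact that discarding the smallest terms cannot lower a weighted mean. This argument removes the residual ratio from the convergence factor, and the resulting bound is attained. Applied within a random sample, it also proves convergence of the sampled methods for every admissible sample size and any number of right-hand sides.

\begin{thebibliography}{99}
\bibitem{BW} Z.-Z. Bai and W.-T. Wu, {\it On greedy randomized Kaczmarz method for solving large sparse linear systems}, SIAM J. Sci. Comput., 40 (2018), pp.~A592--A606.

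\bibitem{DHN} J. A. De Loera, J. Haddock, and D. Needell, {\it A sampling Kaczmarz--Motzkin algorithm for linear feasibility}, SIAM J. Sci. Comput., 39 (2017), pp.~S66--S87.

\bibitem{DG} K. Du and H. Gao, {\it A new theoretical estimate for the convergence rate of the maximal weighted residual Kaczmarz algorithm}, Numer. Math. Theor. Meth. Appl., 12 (2019), pp.~627--639.

\bibitem{JWJ} Y. Jiang, G. Wu, and L. Jiang, {\it A Kaczmarz method with simple random sampling for solving large linear systems}, arXiv:2011.14693, 2020.

\bibitem{Kac} S. Kaczmarz, {\it Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Int. Acad. Pol. Sci. Lett. A, 35 (1937), pp.~355--357.

\bibitem{LZ} H. Li and Y. Zhang, {\it Greedy block Gauss--Seidel methods for solving large linear least squares problem}, arXiv:2004.02476, 2020.

\bibitem{Nec} I. Necoara, {\it Faster randomized block Kaczmarz algorithms}, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~1425--1452.

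\bibitem{NT} D. Needell and J. A. Tropp, {\it Paved with good intentions: Analysis of a randomized block Kaczmarz method}, Linear Algebra Appl., 441 (2014), pp.~199--221.

\bibitem{NZ} Y.-Q. Niu and B. Zheng, {\it A greedy block Kaczmarz algorithm for solving large-scale linear systems}, Appl. Math. Lett., 104 (2020), 106294.

\bibitem{SCJ} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, {\it Sparsified SGD with memory}, arXiv:1809.07599, 2018.

\bibitem{SV} T. Strohmer and R. Vershynin, {\it A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl., 15 (2009), pp.~262--278.

\bibitem{WC} G. Wu and Q. Chang, {\it Semi-randomized block Kaczmarz methods with simple random sampling for large-scale linear systems}, arXiv:2212.08797, 2022.

\bibitem{XYZ} A. Xiao, J. Yin, and N. Zheng, {\it On fast greedy block Kaczmarz methods for solving large consistent linear systems}, arXiv:2210.05128, 2022.

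\bibitem{ZL} Y. Zhang and H. Li, {\it Randomized block subsampling Kaczmarz--Motzkin method}, arXiv:2211.16682, 2022.
\end{thebibliography}

\end{document}
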